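# Maximum Entropy and the Measure That Best Fits Your Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald (2000) makes Maximum Entropy (MaxEnt) inference representation independent by taking the uniform measure on the range of the constraint function $\phi$ and answering only questions determined by $\phi$. We ask how much better another measure can do. The measure may be tailored to $\phi$ and to a single yes/no question determined by $\phi$, but it is fixed before the values of the constraints are known. Over problems with $k$ linear equality constraints in which $\phi$ takes at most $n$ values, the worst-case logarithmic regret of the uniform measure is $\ln n$. That of the best measure is at most $\ln 4$ for $k=1$, is $\ln n-2\ln\ln n+O(1)$ for $k=2$, and is $\ln n-O(1)$ for $k\ge3$. With three constraints there is a problem on which every measure, for some values of the constraints, gives probability $O(1/n)$ to an answer that may be almost certain.

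## 1 INTRODUCTION

A MaxEnt guess depends on an underlying measure or, equivalently, on a representation of the domain. Grünwald (2000) considers an Agent who learns the expectation of a function $\phi$ and must predict a coarser function $\psi$, the 'glasses' through which he views the outcome. He shows that the uniform measure on the range of $\phi$ makes all such predictions representation independent. He also suggests (Section 6) that a suitable a priori measure makes MaxEnt worst-case optimal for gambling on $\psi$, as it is for gambling on $\phi$.

Here we determine how far the choice of measure can improve the prediction of a binary $\psi$, in the worst case over problems of a given size. With one constraint, a good measure reduces an unbounded regret to a constant. With two, the improvement that can be guaranteed is $2\ln\ln n+O(1)$, where $n$ bounds the number of values of $\phi$. With three or more, the uniform measure is minimax optimal up to an additive constant. Yet its regret is then of order $\ln n$, while an Agent who always answers 'fifty-fifty' has regret at most $\ln 2$. Lower bounds of order $\ln n$ for all measures were known for predicting the *entire* outcome (Rauh, 2013). We show that from two constraints onward, one fixed bit of the outcome can carry almost all of this regret.

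Sections 2 and 3 give the setting and the main theorem. Sections 4 and 5 treat one and three constraints. Sections 6 and 7 treat two constraints, which is the most delicate case.

## 2 PRELIMINARIES

Let $\phi$ map a finite sample space to $\mathbf R^k$, and let $S=\Omega_\phi$ be its range. Let $\psi$ be a non-constant binary random variable that is a function of $\phi$. By the chain rule for entropy, the MaxEnt distribution of $\phi$ depends on the underlying measure only through the measure induced on $S$. We therefore take $S\subset\mathbf R^k$ itself as the sample space and write $X$ for the outcome. The question $\psi$ splits $S$ into two *classes* $A$ and $B$. We call $(S,\psi)$ a *problem*.

A *measure* is a function $M:S\to(0,\infty)$, extended additively to subsets. The entropy of a distribution $P$ relative to $M$ is
$$\mathcal H_M(P)=E_P\Big[\ln\frac{M(X)}{P(X)}\Big].$$
For $t$ in the convex hull of $S$, let $\mathcal C_t=\{P: E_P[X]=t\}$. The MaxEnt distribution $P^{me}_{M,t}$ is the unique maximizer of $\mathcal H_M$ over $\mathcal C_t$. We write $\delta_x$ for the point mass at $x$.

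**Standard facts** Let $Q=P^{me}_{M,t}$.

* **(F1)** If $P\in\mathcal C_t$, then $Q$ is positive wherever $P$ is, and $E_P[\ln(M/Q)]=\mathcal H_M(Q)$.
* **(F2)** If $t$ is in the relative interior of the convex hull of $S$, then $Q=Me^{-f}$ for an affine function $f$ on $\mathbf R^k$. In particular, $f(t)=\mathcal H_M(Q)$.
* **(F3)** Multiplying $M$ by $e^g$, with $g$ affine, changes none of the distributions $P^{me}_{M,t}$.
* **(F4)** For every partition of $S$ into blocks $S_1,\dots,S_l$, we have $\mathcal H_M(Q)\le\ln l+\sum_iQ(S_i)\ln M(S_i)$. Empty blocks are omitted from the sum.

For (F1) and (F2) see Csiszár (1975); (F1) is also Theorem 1(d) of Grünwald (2000). Fact (F3) holds because the multiplication adds the constant $g(t)$ to $\mathcal H_M$ on $\mathcal C_t$. Fact (F4) is Jensen's inequality within each block.

**Notational Convention** Throughout, $|S|\le n$ and $L=\ln n$. All constants in $O(\cdot)$ are absolute, and 'large $n$' means larger than an absolute constant.

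## 3 REGRET THROUGH COARSE GLASSES

Agent knows the problem and chooses $M$. Nature then chooses a distribution $P$ and reveals its mean $t$. Agent predicts $\psi$ with $Q=P^{me}_{M,t}$. His expected logarithmic loss exceeds that of someone who knows $P$ by
$$D_\psi(P\|Q)=\sum_{Y\in\{A,B\}}P(Y)\ln\frac{P(Y)}{Q(Y)}.$$
Since a binary variable has entropy at most $\ln 2$, each class $Y$ satisfies
$$P(Y)\ln\frac1{Q(Y)}\le D_\psi(P\|Q)+\ln2.\tag{1}$$

**Definition 1** *The* regret *of $M$ on a problem is*
$$R(M)=\sup_t\sup_{P\in\mathcal C_t}D_\psi(P\|P^{me}_{M,t}).$$
*We let $R_k(n)$ be the supremum of $\inf_MR(M)$ over all problems with $S\subset\mathbf R^k$ and $|S|\le n$.*

**Kelly gambling interpretation** Let $\mu$ be a positive distribution on the two classes, and let a unit stake on $Y$ pay $1/\mu(Y)$ if $Y$ occurs. An Agent who divides his capital according to $Q$ has expected growth rate
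$$\sum_YP(Y)\ln\frac{Q(Y)}{\mu(Y)}=D_\psi(P\|\mu)-D_\psi(P\|Q).\tag{2}$$
Compare the worst-case rate of $Q$ over $\mathcal C_t$ with the best attainable worst-case rate. No strategy earns more than $D_\psi(P\|\mu)$ against $P$, so the shortfall is at most $\sup_{P\in\mathcal C_t}D_\psi(P\|Q)$. The strategy $\mu$ always breaks even, so the shortfall is at least $D_\psi(P\|Q)-D_\psi(P\|\mu)$ for each $P\in\mathcal C_t$. Letting $\mu$ approach the distribution of $\psi$ under $P$, we see that *$R(M)$ is the supremum, over $t$ and over the odds, of MaxEnt's shortfall in the Kelly game on $\psi$.*

**Example 1** Let $S$ consist of $n\ge3$ real numbers that sum to zero, one of which is $0$. Let $B=\{0\}$ and let $M$ be uniform. For $t=0$ the MaxEnt distribution is uniform, while $\delta_0\in\mathcal C_0$. Hence $R(M)\ge\ln n$.

**Theorem 1** *For all $k\ge1$ and $n\ge3$, the largest regret of the uniform measure over problems with $S\subset\mathbf R^k$ and $|S|\le n$ is exactly $\ln n$. For the best measure:*

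*(a) $\ln2\le R_1(n)\le\ln4$ for $n\ge3$;*

*(b) $R_2(n)=\ln n-2\ln\ln n+O(1)$ as $n\to\infty$;*

*(c) $\ln\lfloor(n-3)/4\rfloor\le R_k(n)\le\ln n$ for $k\ge3$ and $n\ge7$.*

The measures used for the upper bounds are built from $\Omega_\phi$ and its two classes alone. They therefore keep the representation independence of Grünwald's proposal.

## 4 ONE CONSTRAINT

All our upper bounds start from one inequality. Let $P$ have full support and mean $t$, and write $Q=P^{me}_{M,t}=Me^{-f}$ as in (F2). Put $h=\mathcal H_M(Q)=E_P[f]$. For each class $Y$, let $x_Y$ be any minimizer of $f$ on $Y$, let $a_Y=f(x_Y)$, and define
$$G_Y=e^{a_Y}Q(Y)=\sum_{x\in Y}M(x)e^{-(f(x)-a_Y)}\ \ge\ M(x_Y).\tag{3}$$

**Lemma 1** *The supremum defining $R(M)$ may be restricted to distributions $P$ with full support. For such $P$,*
$$D_\psi(P\|Q)\le\sum_{Y\in\{A,B\}}P(Y)\,(h-\ln G_Y).\tag{4}$$

**Proof** Let $P$ be arbitrary, with MaxEnt distribution $Q$. Let $U$ be the uniform distribution, and let $Q_\eta$ be the MaxEnt distribution for the mean of $P_\eta=(1-\eta)P+\eta U$. Then $\mathcal H_M(Q_\eta)\ge\mathcal H_M((1-\eta)Q+\eta U)$. So every limit point of $Q_\eta$ as $\eta\to0$ has the mean of $P$ and entropy at least $\mathcal H_M(Q)$. By uniqueness, $Q_\eta\to Q$. The first claim follows from lower semicontinuity of $D_\psi$.

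For the second claim,
$$D_\psi(P\|Q)\le\sum_YP(Y)\ln\frac1{Q(Y)}=\sum_YP(Y)(a_Y-\ln G_Y),$$
and $\sum_YP(Y)a_Y\le E_P[f]=h$. ∎

For $M\equiv1$ we have $G_Y\ge1$ and $h\le\ln n$. Together with Example 1, this proves the first statement of Theorem 1 and the upper bound in (c).

**Proof of Theorem 1(a)** Give measure $1$ to the smallest and the largest point of each class, and measure $\eta$ to all other points. An affine function on the line attains its minimum over a class at one of these extreme points, so $G_Y\ge1$. Also $h\le\ln M(S)\le\ln(4+n\eta)$. Apply (4) and let $\eta\to0$.

For the lower bound take $S=\{-1,0,1\}$, $B=\{0\}$ and $t=0$. Each class has probability $1$ under some member of $\mathcal C_0$, and one of them has MaxEnt probability at most $1/2$. ∎

## 5 THREE CONSTRAINTS

**Theorem 2** *For every integer $N\ge1$ and every $\eta>0$ there is a problem with $n=4N+3$ points in $\mathbf R^3$ that has the following property. For every measure $M$ there are a mean $t$, a distribution $P\in\mathcal C_t$ and a class $Y$ such that*
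$$P(Y)\ge1-\eta\qquad\text{and}\qquad P^{me}_{M,t}(Y)\le\frac1N+\eta.$$

Letting $\eta\to0$ gives $R_3(4N+3)\ge\ln N$. Since $R_k(n)$ is nondecreasing in $k$ and $n$, this completes Theorem 1(c).

The construction arranges four clusters in a Condorcet cycle, in which each cluster exceeds the next in two of the three coordinates. Each single point will have to compete for probability with the whole of the next cluster.

**Proof** *The problem.* Indices $i$ are taken modulo $4$. Consider the following data.

| $i$ | $u^i$ | $(a_i,b_i)$ | $d_i$ |
|---|---|---|---|
| 1 | $(1,3,4)$ | $(2,3)$ | 1 |
| 2 | $(3,2,3)$ | $(2,3)$ | 2 |
| 3 | $(4,1,2)$ | $(1,3)$ | 3 |
| 4 | $(2,4,1)$ | $(1,2)$ | 1 |

In coordinates $a_i$ and $b_i$, the vector $u^i$ exceeds $u^{i+1}$. In coordinate $d_i$, the vector $u^{i+2}$ exceeds both $u^i$ and $u^{i+1}$.

Fix $\rho\ge10$, and let $e_1,e_2,e_3$ be the standard basis. The cluster $K_i$ consists of the $N$ points $(\rho^{2m_1},\rho^{2m_2},\rho^{2m_3})$ with
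$$m=3Nu^i+s(e_{a_i}-e_{b_i}),\qquad s=1,\dots,N.$$
If $u^i_j>u^{i'}_j$, then in coordinate $j$ every point of $K_i$ exceeds every point of $K_{i'}$ by a factor of at least $\rho^2$.

Let $\Gamma$ be $\rho^2$ times the largest coordinate of any cluster point, and put $v_j=\Gamma e_j$. The classes are
$$A=K_1\cup K_3,\qquad B=K_2\cup K_4\cup\{v_1,v_2,v_3\}.$$

*Nature's choices.* Fix $x\in K_i$. Let $\tau$ be the coordinatewise maximum of $\{x\}\cup K_{i+1}$. Put $t=\rho\tau$ and $Q_x=P^{me}_{M,t}$.

Write $|y|$ for the sum of the coordinates of $y$. If $y\ge x$ coordinatewise and $|y|\le\Gamma$, then $y$ lies in the simplex with vertices $x,v_1,v_2,v_3$. Indeed, its barycentric coordinates are $1-\Theta$ on $x$ and $(y_j-(1-\Theta)x_j)/\Gamma$ on $v_j$, where $\Theta=(|y|-|x|)/(\Gamma-|x|)$. For $y=t$ all four are positive, and $\Theta\le|t|/\Gamma\le3/\rho$. So $t$ is interior, and some $P\in\mathcal C_t$ has $P(x)\ge1-3/\rho$.

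Every other point $y$ in the class of $x$ has a coordinate $j$ with $y_j\ge\rho^2\tau_j$. For $y\in K_i$ this is $a_i$ or $b_i$, where $\tau$ agrees with $x$. For $y\in K_{i+2}$ it is $d_i$, and for $y=v_j$ it is $j$. All coordinates are nonnegative, so Markov's inequality gives $Q_x(y)\le1/\rho$. Hence
$$Q_x(\text{class of }x)\le Q_x(x)+n/\rho.\tag{5}$$

*MaxEnt hardly distinguishes $x$ from the next cluster.* By (F3) we may assume that $M=1$ at $v_1,v_2,v_3$ and at one fixed cluster point, since these four points are affinely independent. Put $V=\max_S|\ln M|$ and write $Q_x=Me^{-f}$. The affine function $f+V$ is nonnegative on $S$, hence on its convex hull. Its value at $t$ is at most $\ln M(S)+V\le2V+L$.

Let $z\in K_{i+1}$. The two points $t\pm(\rho-1)(x-z)$ lie coordinatewise between $\tau$ and $2\rho\tau$, so they belong to the simplex above. Evaluating $f+V$ at them gives
$$|f(x)-f(z)|\le\gamma:=\frac{2V+L}{\rho-1}.$$
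Thus $Q_x(x)M(z)/M(x)\le e^\gamma Q_x(z)$. Summing over $z\in K_{i+1}$, we obtain
$$Q_x(x)\le e^\gamma\frac{M(x)}{M(K_{i+1})}.\tag{6}$$

*Going round the cycle.* We claim that some cluster point $x$ satisfies
$$Q_x(x)\le\frac1N\exp\Big(\frac{9L}{\rho-9}\Big).\tag{7}$$
We may assume that $Q_x(x)>1/N$ for all cluster points $x$. Then (6) gives $\ln M(z)\le\ln M(x)+\gamma+L$ whenever $x\in K_i$ and $z\in K_{i+1}$. Any cluster point can be reached from any other in at most four such steps, so $V\le4(\gamma+L)$. Substituting this in the definition of $\gamma$ yields $\gamma\le9L/(\rho-9)$.

Now choose $i$ with $M(K_i)\le M(K_{i+1})$, and let $x$ be a point of least measure in $K_i$. Then (6) gives (7). The theorem follows from (5) and (7) by taking $\rho$ large in terms of $N$ and $\eta$. ∎

**Corollary 1** *Take $\eta=1/n$ in Theorem 2. For every measure $M$ there is a $t$ such that, at any odds $\mu$, MaxEnt has worst-case growth rate at most*
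$$-\ln n+\ln\frac1{\min(\mu(A),\mu(B))}+O(1)$$
*in the Kelly game on $\psi$, although rate $0$ can be guaranteed.*

This follows from (1) and (2), since $D_\psi(P\|\mu)\le-\ln\min(\mu(A),\mu(B))$.

In particular, suppose the odds are those determined by $M$, and $M$ gives each answer at least a fixed fraction of its mass. Then the optimal strategy for the game on $\phi$ falls short by $\ln n-O(1)$ in the game on $\psi$. For such measures, fixed before $t$, the suggestion recalled in Section 1 therefore fails even approximately. Grünwald's Proposition 2, on representation independence, is unaffected.

## 6 TWO CONSTRAINTS: THE LOWER BOUND

**Theorem 3** *For large $n$ there is a problem with $n$ points in $\mathbf R^2$, in which $B$ is a single point, such that every measure satisfies $R(M)\ge\ln n-2\ln\ln n-O(1)$.*

Most of the points form a geometric sequence on a parabola. Small regret forces each of them to carry a certain fraction of the total measure of its predecessors, so the partial sums grow exponentially. Small regret also prevents the first point from being too light, and this limits the total growth.

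**Proof** Put $N=n-3$ and $\theta=1/n$. Let $u_0=0$ and $u_j=\theta^{N-j}$ for $1\le j\le N$. The points are
$$x_j=(u_j,u_j^2)\quad(0\le j\le N),\qquad b=(-1,0),\qquad y=(-2,0),$$
and $B=\{b\}$. Fix $M$ and write $R=R(M)$. We may assume that $R\le L$.

*Step 1: the first point is not too light.* The mean of $\frac12\delta_b+\frac14\delta_{x_0}+\frac14\delta_{x_N}$ is interior. By (F2) and (F3) we may replace $M$ by the MaxEnt distribution for this mean, so that $M(S)=1$. The constraint on the second coordinate gives $M(x_N)\ge\frac14-\theta^2\ge\frac15$. Inequality (1) gives $M(b)\ge e^{-2R}/4$.

Next take $t=b$ and $Q=P^{me}_{M,t}$. All members of $\mathcal C_t$ are supported on $\{y,b,x_0\}$ and give equal mass to $y$ and $x_0$. Both $\delta_b$ and $\frac12(\delta_y+\delta_{x_0})$ belong to $\mathcal C_t$. The regret bound for the latter gives $Q(x_0)=Q(y)\ge e^{-R}/2$. Applying (F1) to both gives
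$$\frac{M(x_0)M(y)}{Q(x_0)^2}=\frac{M(b)^2}{Q(b)^2}.$$
Since $M(y)\le 1$ and $Q(b)\le1$, it follows that
$$M(x_0)\ge e^{-6R}/64\ge e^{-7L}.\tag{8}$$

*Step 2: two distributions with the same mean.* Fix $1\le j\le N-1$ and write $u=u_j$. Put $m_{j-1}=M(\{x_0,\dots,x_{j-1}\})$, and let $\nu$ be $M$ conditioned on this set. Its mean $(c_1,c_2)$ satisfies $0\le c_1\le\theta u$ and $0\le c_2\le\theta^2u^2$.

There are $\beta'\in[0,\theta^2]$ and $p'\in[0,u]$ such that
$$(1-\beta')c_1+\beta'u/\theta=(1-p')u-p',\qquad(1-\beta')c_2+\beta'u^2/\theta^2=(1-p')u^2.$$
Indeed, for each $p'\in[0,u]$ the second equation has a unique solution $\beta'\in[0,\theta^2]$, which is continuous in $p'$. The left side of the first equation then lies in $[0,2\theta u]$. Its right side runs from $u$ to $-u^2$, so the two sides agree for some $p'$.

Put $q=1/L$, $\alpha=(1-q)(1-\beta')$, $\beta=(1-q)\beta'$ and $p=(1-q)p'$. The two equations say that
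$$P=(1-p)\delta_{x_j}+p\,\delta_b\qquad\text{and}\qquad P'=\alpha\nu+q\,\delta_{x_j}+\beta\,\delta_{x_{j+1}}$$
have the same mean. Let $Q$ now be the MaxEnt distribution for this mean. Note that $p,\beta\le\theta$ and $\alpha\ge1-2/L\ge\frac12$.

*Step 3: $Q(x_j)\ge q/2$.* Consider the affine function
$$\ell(z)=z_2-(u_{j-1}+u_{j+1})z_1+u_{j-1}u_{j+1}.$$
It is positive at $b$ and $y$, and $\ell(x_i)=(u_i-u_{j-1})(u_i-u_{j+1})$. So $\ell\ge0$ on $S\setminus\{x_j\}$, and
$$\kappa:=-\ell(x_j)\ge(1-\theta)^2u\,u_{j+1}\ge u\,u_{j+1}/2.$$
Moreover $\ell(x_{j+1})=0$, and $\ell(x_i)\le u_{j-1}u_{j+1}\le2\theta\kappa$ for $i<j$. Therefore
$$-\kappa Q(x_j)\le E_Q[\ell]=E_{P'}[\ell]\le-\kappa(q-2\theta).$$
This gives $Q(x_j)\ge q-2\theta\ge q/2$.

*Step 4: forced growth.* Write $\lambda_i=\ln M(x_i)\le0$ and $V=\max_i|\lambda_i|$. By (F1),
$$p\ln\frac{M(b)}{Q(b)}+(1-p)\ln\frac{M(x_j)}{Q(x_j)}=\mathcal H_M(Q)\ge\mathcal H_M(P')\ge\alpha\ln m_{j-1}+q\lambda_j+\beta\lambda_{j+1}.$$
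By (1), Step 3 and $M(b)\le1$, the left side is at most $R'+(1-p)\lambda_j$, where $R'=R+\ln(4L)$. Since $\alpha+q+\beta=1$, we obtain
$$R'\ge\alpha\ln\frac{m_{j-1}}{M(x_j)}+(p-\beta)\lambda_j+\beta\lambda_{j+1}\ge\alpha\ln\frac{m_{j-1}}{M(x_j)}-2\theta V.\tag{9}$$

For large $n$ we have $R'+1\le2L$. We first bound $V$. If $V>7L$, then by Step 1 the maximum defining $V$ is attained at some $1\le j\le N-1$. For this $j$, (8) and (9) give $2L\ge(V-7L)/2-2\theta V$. So in all cases $V\le22L$, and $2\theta V\le1$.

Now (9) gives, for all $1\le j\le N-1$,
$$\ln\frac{m_{j-1}}{M(x_j)}\le(R'+1)(1+4/L)\le R'+9.$$
Thus $m_j\ge(1+\xi)m_{j-1}$ with $\xi=e^{-R-9}/(4L)\le1$. Since $m_{N-1}\le1$, inequality (8) yields
$$(N-1)\xi/2\le(N-1)\ln(1+\xi)\le7L.$$
That is, $e^R\ge(n-4)/(56e^9L^2)$. ∎

## 7 TWO CONSTRAINTS: A MATCHING MEASURE

**Theorem 4** *For large $n$, every problem with at most $n$ points in $\mathbf R^2$ has a measure $M$, with values in $[1,n^{1/10}]$, such that $R(M)\le\ln n-2\ln\ln n+O(1)$.*

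Theorems 3 and 4 together prove Theorem 1(b). The idea is that the cycle of Section 5 cannot be drawn in the plane. Each class can be ordered so that, with few exceptions, a point competes within its class only against its predecessors. We give later points slightly more measure, and treat competition between the classes separately.

Throughout this section $n$ is large, and
$$\Lambda=L^2,\qquad w=n^{1/20},\qquad r=3w^2,\qquad\epsilon=w^{-2},\qquad s=12r/\epsilon^3=36w^8.$$

### 7.1 PROBES AND STRIPS

**Definition 2** *A* probe *at $x\in S$ is an affine function $g$ with $g(x)=0$ such that at most $r$ points in the class of $x$ have $g<1$. Its* strip *is the set $\{z\in S:|g(z)|\le\Lambda\}$.*

**Lemma 2** *Let $\mathcal X$ be a set of at least $s$ points of one class. For each $x\in\mathcal X$, let $T_x$ be a set of at least $\epsilon n$ points in the strip of a probe $g_x$ at $x$. Then there are non-collinear $x_1,x_2,x_3\in\mathcal X$ such that*

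1. *$|T_{x_1}\cap T_{x_2}\cap T_{x_3}|\ge\epsilon^3n/2$;*
2. *each $z$ in this intersection equals $\sum_i\beta_ix_i$ with $\sum_i\beta_i=1$ and $\sum_i|\beta_i|\le3\Lambda$.*

**Proof** Let $\sigma=|\mathcal X|$, and let $d(z)$ be the number of $x\in\mathcal X$ with $z\in T_x$. By convexity,
$$\sum_{x_1,x_2,x_3\in\mathcal X}|T_{x_1}\cap T_{x_2}\cap T_{x_3}|=\sum_{z\in S}d(z)^3\ge\epsilon^3\sigma^3n.$$
Call a triple *separated* if $g_{x_i}(x_j)\ge1$ for all $i\ne j$. At most $6r\sigma^2$ ordered triples are not separated. They contribute at most $6r\sigma^2n\le\epsilon^3\sigma^3n/2$ to the sum. Hence some separated triple has property 1.

The points of this triple are distinct. They are not collinear, since the probe at the middle one would vanish there and be positive on both sides.

Write a point $z$ of the intersection as an affine combination $\sum_i\beta_ix_i$. Two coefficients, say $\beta_1$ and $\beta_2$, are both nonnegative or both nonpositive. Then
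$$\Lambda\ge|g_{x_3}(z)|=|\beta_1|g_{x_3}(x_1)+|\beta_2|g_{x_3}(x_2)\ge|\beta_1|+|\beta_2|.$$
So $|\beta_3|\le1+\Lambda$, and property 2 follows. ∎

**Lemma 3** *Each class can be listed as $y_1,y_2,\dots$ so that, for every $i$, the strip of every probe at $y_i$ contains fewer than $\epsilon n$ of the points $y_i,y_{i+1},\dots$.*

**Proof** We show that each nonempty subset $U$ of the class has a point all of whose probes have fewer than $\epsilon n$ points of $U$ in their strips. Removing such points one at a time gives the list.

Suppose this fails for $U$. For each $x\in U$, choose a probe whose strip meets $U$ in a set $T_x$ of size at least $\epsilon n$. Since $|U|\ge\epsilon n\ge s$, Lemma 2 applies. Among all non-collinear triples in $U$ with properties 1 and 2, take one that spans a triangle of least area.

In the coordinates $(\beta_1,\beta_2)$ of this triple, the triangle has area $1/2$, and at least $\epsilon^3n/2$ points of $U$ lie in $[-3\Lambda,3\Lambda]^2$. Cover this square by at most $169\Lambda^2$ squares of side $1/2$. One of them contains at least $n^{7/10}/(338\Lambda^2)\ge s$ points of $U$. Lemma 2, applied to these points, gives a triple with properties 1 and 2 whose triangle has area at most $1/4$. This contradicts minimality. ∎

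### 7.2 THE MEASURE AND ITS REGRET

List each class as in Lemma 3, and put $M_0(y_i)=w^{i/n}\in[1,w]$. Call a point *outnumbered* if the strip of some probe at it contains at least $\epsilon n$ points of the other class. Define
$$M(x)=\begin{cases}w^2&\text{if $x$ is outnumbered,}\\ M_0(x)&\text{otherwise.}\end{cases}$$

**Proof of Theorem 4** Let $P$ have full support, and use the notation of Lemma 1. Since $1\le M\le w^2$, we have $f\ge0$ on $S$, $0\le h\le2L$ and $G_A,G_B\ge1$.

If both classes have $Q$-probability at least $n^{-1/2}$, then $D_\psi(P\|Q)\le L/2$. By symmetry we may therefore assume that $Q(B)<n^{-1/2}$. Define the *bulk*
$$Z=\{z\in A:Q(z)\ge1/(nL)\}.$$
Then $Q(S\setminus Z)\le2/L$, and $0\le f\le2L$ on $Z$. By (F4) and $\ln M(S)\le2L$,
$$h\le\ln M(Z)+5.\tag{10}$$

*Step 1: few points of the bulk are outnumbered.* Suppose that $Z$ contains at least $s$ outnumbered points whose $f$-values lie in one interval of length $1/(3\Lambda)$. Apply Lemma 2 to them, with sets $T_x\subseteq B$. We obtain $x_1,x_2,x_3\in Z$ and at least $\epsilon^3n/2$ points $z\in B$ with
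$$f(z)-f(x_1)=\sum_i\beta_i\,(f(x_i)-f(x_1))\le1.$$
Each such $z$ has
$$Q(z)\ge e^{-f(x_1)-1}=\frac{Q(x_1)}{eM(x_1)}\ge\frac1{enLw^2}.$$
Hence $Q(B)\ge n^{-2/5}/(2eL)>n^{-1/2}$, a contradiction.

Covering $[0,2L]$ by such intervals, we find that $Z$ has at most $(6\Lambda L+1)s$ outnumbered points. Their total measure is $O(L^3\sqrt n)$, which is at most $n/w$. Therefore
$$M(Z)\le M_0(Z)+n/w\le w|Z|+n/w\le2nw.\tag{11}$$

*Step 2: an easy case.* If a class $Y$ has $G_Y\ge w^2$, then (10) and (11) give
$$h-\ln G_Y\le\ln(2n/w)+5,\tag{12}$$
which is stronger than we need. If instead $G_Y<w^2$, then (3) has two consequences. First, $x_Y$ is not outnumbered. Second, $f-a_Y$ is a probe at $x_Y$, because each $x\in Y$ with $f(x)-a_Y<1$ contributes at least $1/e$ to $G_Y$, and $r>ew^2$.

*Step 3: the class $B$.* If $a_B>\Lambda$, then $P(B)\le E_P[f]/\Lambda=h/\Lambda$. The term of $B$ in (4) is then at most $h^2/\Lambda\le4$.

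Suppose that $a_B\le\Lambda$ and $G_B<w^2$. The strip of the probe $f-a_B$ contains $Z$. Since $x_B$ is not outnumbered, $|Z|<\epsilon n$. By (11), $M(Z)\le2n/w$, so (10) and $G_B\ge1$ give (12) again.

*Step 4: the class $A$.* Suppose that $G_A<w^2$, and write $x=x_A$. The strip of the probe $f-a_A$ contains $Z$. By Lemma 3, all but at most $\epsilon n$ points of $Z$ precede $x$ in the list. Thus
$$M_0(Z)\le M_0(x)\sum_{j\ge1}w^{-j/n}+\epsilon nw\le\frac{20n}{L}M_0(x)+\frac nw.$$
By (11) we conclude that $M(Z)\le JM(x)$, where $J=21n/L$.

This saves one factor of $L$. A second is saved because $Q$ loses entropy if it puts much mass on $x$, whereas $G_A$ is large if it does not. Put $q=Q(x)$. Apply (F4) to the blocks $\{x\}$, $Z\setminus\{x\}$ and the remainder of $S$. This gives
$$h\le\ln3+q\ln M(x)+(1-q)\ln(JM(x))+4.$$
On the other hand, $G_A=Q(A)M(x)/q\ge M(x)/(2q)$. Hence
$$h-\ln G_A\le\ln J+(\ln q-q\ln J)+\ln6+4.$$
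The expression in parentheses is largest at $q=1/\ln J$. So
$$h-\ln G_A\le\ln J-\ln\ln J+O(1)=\ln n-2\ln\ln n+O(1).$$

In every case, the term of $Y$ in (4) is at most $P(Y)(\ln n-2\ln\ln n)+O(1)$. Summing over the two classes and applying Lemma 1 proves the theorem. ∎

## 8 FINAL REMARKS

**What causes the regret** The lower bounds do not arise from requiring the guess to satisfy the constraints. Given $t$, take members of $\mathcal C_t$ that maximize the probabilities of $A$ and of $B$, and let $Q$ be their average. Then $Q\in\mathcal C_t$, and $Q(Y)\ge P(Y)/2$ for all $P\in\mathcal C_t$ and both classes $Y$. So $Q$ has regret at most $\ln2$. What cannot be done, for $k\ge2$, is to obtain bounded regret on all problems by maximizing entropy relative to a measure that does not depend on $t$.

**Scope** Theorem 1 concerns the worst problem of each size. Both of our constructions use coordinates whose ratios are at least exponential in $n$. We have not determined the optimal regret for constraint functions with small integer values.

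**Related Work** The minimax property of MaxEnt goes back to Topsøe (1979), and Grünwald and Dawid (2004) extend it to general losses. Halpern and Koller (1995) study representation dependence. Grünwald (2018) develops the idea of distributions that are reliable for some predictions only. Marginals of exponential families that are again exponential families are studied under the name of *cuts* (Barndorff-Nielsen, 1978).

The closest quantitative work concerns the largest divergence from an exponential family, a problem posed by Ay (2002). In our terms, this is the regret when $\psi$ is the entire outcome. Rauh (2013) shows that it is at least $\ln(n/(k+1))$ for every $k$-dimensional family on $n$ points, whatever the reference measure. Coarsening can only decrease divergence, so that bound implies nothing about a fixed binary question. Indeed, Theorem 1(a) shows that its binary analogue is false for $k=1$. We know of no earlier lower bound for a fixed binary question that grows with $n$ and holds for all measures.

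Several of our tools are familiar. The counting in Lemma 2 is that of Kővári, Sós and Turán (1954), and the list in Lemma 3 is a degeneracy ordering as used in graph theory. The forced growth in Section 6 is modeled on the growth of doubling measures along geometric sequences.
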